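\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\hW}{\widehat{\bm{W}}}
\newcommand{\hZ}{\widehat{\bm{Z}}}
\newcommand{\hM}{\widehat{\bm{M}}}
\newcommand{\hy}{\widehat{\bm{y}}}
\newcommand{\op}{\mathrm{op}}

\title{Analyzing Compressed High-Dimensional-Output Regression\\ via Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression with many outputs becomes cheaper when the outputs are first multiplied by a Gaussian matrix with few rows. For the Sparse \& High-dimensional-Output REgression (SHORE) model, Li, Chen and Wang showed that this compression raises the optimal training loss by a factor of at most $1+\delta$. We prove their theorem in a few lines by averaging one likelihood ratio over the training residuals. The proof uses no matrix decomposition, restricted isometry property, union bound or moment estimate, and the number of rows it needs does not depend on the output dimension. We also give short, self-contained proofs of their companion results on prediction and on the empirical second moment. Their two sample-size thresholds for generalization are false as stated; we give counterexamples and prove a corrected version.
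\end{abstract}

\section{Introduction}\label{sec:intro}

Multi-output regression fits a map from inputs $\bm{x}\in\R^d$ to outputs $\bm{y}\in\R^K$. In the SHORE model of Li, Chen and Wang~\cite{LCW}, the dimension $K$ is large, each output has at most $s$ nonzero entries, and the map is linear. With the $n$ samples stored as the columns of $\bm{X}\in\R^{d\times n}$ and $\bm{Y}\in\R^{K\times n}$, the uncompressed regressor is
\begin{align}\label{eq:uncompressed}
\hZ\in\argmin_{\bm{Z}\in\R^{K\times d}}\|\bm{Y}-\bm{Z}\bm{X}\|_F^2 .
\end{align}
Their method replaces $\bm{Y}$ by $\bPhi\bm{Y}$, where $\bPhi$ is a Gaussian matrix with $m\ll K$ rows. The guarantee behind it, which we take as their main theorem, is \cite[Theorem~1]{LCW}: for arbitrary samples, order $\delta^{-2}\log(K/\tau)$ rows keep the optimal training loss within a factor $1+\delta$, with probability at least $1-\tau$. Their proof takes a singular value decomposition of the residual matrix, shows that a rotated copy of $\bPhi$ has the same law as $\bPhi$, and then quotes a restricted isometry theorem. This leads to the question studied here:
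\begin{center}
\emph{How little is needed to prove that output compression preserves the loss?}
\end{center}
It is enough to know that a Gaussian density integrates to one, together with the inequalities of Jensen and Markov.

\subsection{Contributions and Paper Organization}

Our theorems are numbered as their counterparts in~\cite{LCW}.

$\mathbf{1}.$ We prove the training loss bound (Theorem~\ref{thm:train}) under the weaker requirement $m\ge 8\delta^{-2}\log(1/\tau)$. The whole argument is Appendix~\ref{app:train}, and it uses no other result of this paper or of the literature. It also compares the population losses before and after compression (Remark~\ref{rem:transfer}).

$\mathbf{2}.$ We prove the two prediction guarantees (Theorems~\ref{thm:pgd} and~\ref{thm:pred}) and the matrix error bound (in Theorem~\ref{thm:gen}) at full strength. A single concentration lemma, proved here by averaging, replaces the several concentration results used in~\cite{LCW}.

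$\mathbf{3}.$ The remaining two assertions of \cite[Theorem~3]{LCW} are false as printed, so we do not prove them in that form. We prove a version with three additional factors and larger absolute constants, and show that none of the three factors can be deleted.

Section~\ref{sec:lit} discusses earlier proofs and the ideas we borrow. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conc} concludes. The theorems are proved in the appendix.

\paragraph{Notation.} We assume $K\ge2$ and write $[K]=\{1,\dots,K\}$. The set of vectors in $\R^K$ with at most $s$ nonzero entries is $\mathcal{V}^K_s$. For $J\subseteq[K]$, the vector $\bm{v}_J$ and the matrix $\bPhi_J$ consist of the entries and the columns indexed by $J$. The $j$-th row of $\bm{A}$ is $\bm{A}_{j,:}$, and $\|\bm{A}\|_F$, $\|\bm{A}\|_{\op}$ are its Frobenius and operator norms. The subGaussian norm of a real random variable is $\|\alpha\|_{\psi}=\inf\{c>0:\E e^{\alpha^2/c^2}\le2\}$. The letter $C$ denotes a sufficiently large absolute constant.

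\section{Literature Review}\label{sec:lit}

\textbf{Compression part.} Random compression of sparse outputs goes back to~\cite{HKLZ}, and \cite{JGW} controls the compressed output variance by applying the Johnson--Lindenstrauss lemma to all pairs of samples. A union bound over samples costs a factor $\log n$, so it does not give Theorem~\ref{thm:train}. What is needed is a bound on $\|\bPhi\bm{R}\|_F$ for a fixed matrix $\bm{R}$ with any number of columns. Dimension-free bounds of this kind are known from trace and norm estimation~\cite{AT,RA,GT}, and we claim no novelty for the inequality itself.

We know of two earlier routes to it. The first diagonalizes $\bm{R}\bm{R}^\top$ and estimates a weighted sum of squares; see \cite[Theorem~3]{RA} and, recently, \cite[Lemma~14]{SAB}. The second bounds a high moment of the distortion of one vector and then applies Minkowski's inequality across columns, as in~\cite{KN,CNW}. The closest argument to ours is that of Roosta-Khorasani and Ascher for sign matrices \cite[Theorem~1]{RA}. It diagonalizes, applies Jensen's inequality with the eigenvalues as weights, and quotes a bound on a moment generating function. We take the convexity step from there, and the idea of working column by column from the second route. Our likelihood ratio is the optimally tuned Chernoff function for one vector (compare~\cite{DG}), and averaging likelihood ratios is a classical device~\cite{Robbins}. \emph{The simplification is that this combination needs neither the diagonalization of the first route nor the moment estimates of the second.}

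\textbf{Computational part.} The prediction algorithm is a constrained form of iterative hard thresholding. Our proof of Theorem~\ref{thm:pgd} is the usual argument that restricts to a union of three supports~\cite{BD,Foucart}, and the union bound over supports in Lemma~\ref{lem:rip} is as in~\cite{BDDW}. \emph{We only observe that this argument is unaffected by the additional constraint.}

\textbf{Statistical part.} Like~\cite{LCW}, we split the excess risk into a matrix error and a residual term, following~\cite{HKZ}. The averaging over two balls in Lemma~\ref{lem:product} is Zhivotovskiy's argument \cite[Proposition~2]{Zh}, which builds on work of Catoni, written here without relative entropy. The logarithmic dependence on the subGaussian constant of an isotropic vector, and the use of scaled Bernoulli variables to show its sharpness, come from Jeong, Li, Plan and Y{\i}lmaz~\cite{JLPY}. \emph{Here one lemma of this type supplies the restricted isometry property, the matrix error and the residual term.}

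\section{Main Results}\label{sec:main}

\subsection{Two-Stage Framework}

We recall the procedure of~\cite{LCW}.

\textbf{Training stage.} Given $\bPhi\in\R^{m\times K}$, compute
\begin{align}\label{eq:compressed}
\hW\in\argmin_{\bm{W}\in\R^{m\times d}}\|\bPhi\bm{Y}-\bm{W}\bm{X}\|_F^2 .
\end{align}

\textbf{Prediction stage.} Let $\mathcal{F}\subseteq\R^K$ encode any further constraints on the output. We take $\mathcal{V}^K_s\cap\mathcal{F}$ to be nonempty and closed, so that a nearest-point map $\Pi$ onto it exists. The prediction at an input $\bm{x}$ is
\begin{align}\label{eq:prediction}
\hy\in\argmin_{\bm{v}\in\mathcal{V}^K_s\cap\mathcal{F}}\|\bPhi\bm{v}-\hW\bm{x}\|_2 .
\end{align}
It is approximated, from any $\bm{v}^{(0)}\in\mathcal{V}^K_s\cap\mathcal{F}$, by the iteration
\begin{align}\label{eq:pgd}
\bm{v}^{(t+1)}=\Pi\big(\bm{v}^{(t)}-\eta\,\bPhi^\top(\bPhi\bm{v}^{(t)}-\hW\bm{x})\big).
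\end{align}

\subsection{Worst-Case Analysis for Arbitrary Samples}

\begin{assumption}\label{ass:phi}
The matrix $\bPhi$ has independent $\mathcal{N}(0,1/m)$ entries and is independent of the samples.
\end{assumption}

\begin{theorem}\label{thm:train}
Let $\delta,\tau\in(0,1)$, and let Assumption~\ref{ass:phi} hold with $m\ge8\delta^{-2}\log(1/\tau)$. For any $\bm{X}$ and $\bm{Y}$, with probability at least $1-\tau$, the solutions of \eqref{eq:uncompressed} and \eqref{eq:compressed} satisfy
\[
\|\bPhi\bm{Y}-\hW\bm{X}\|_F^2\le(1+\delta)\,\|\bm{Y}-\hZ\bm{X}\|_F^2 .
\]
\end{theorem}

See Appendix~\ref{app:train} for the proof. Since $\log(1/\tau)\le\log(K/\tau)$, this contains \cite[Theorem~1]{LCW}. The idea is that the distortion of the total loss is a weighted average of the distortions of the individual residuals. These are dependent, but they all have the same law, and Jensen's inequality needs nothing more.

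The next result concerns the prediction stage.

\begin{theorem}\label{thm:pgd}
Let $\delta,\tau\in(0,1)$, let Assumption~\ref{ass:phi} hold with $m\ge Cs\delta^{-2}\log(K/\tau)$, and suppose $\frac{1}{2-2\delta}<\eta<1$. Put $c_1=2-2\eta+2\eta\delta\in(0,1)$ and $c_2=2\eta\sqrt{1+\delta}$. With probability at least $1-\tau$, the iterates \eqref{eq:pgd} satisfy, for all $t\ge0$,
\[
\|\hy-\bm{v}^{(t)}\|_2\le c_1^t\,\|\hy-\bm{v}^{(0)}\|_2+\frac{c_2}{1-c_1}\,\|\bPhi\hy-\hW\bm{x}\|_2 .
\]
\end{theorem}

See Appendix~\ref{app:pgd} for the proof. The range of stepsizes is that of~\cite{LCW}; it is nonempty exactly when $\delta<1/2$.

\subsection{Generalization Error Bounds for IID Samples}

Now let the samples be independent copies of $(\bm{x},\bm{y})\sim\mathcal{D}$, where $\mathcal{D}$ is a distribution on $\R^d\times\mathcal{V}^K_s$ with mean $(\bm{\mu}_{\bm{x}},\bm{\mu}_{\bm{y}})$.

\begin{assumption}\label{ass:dist}
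The covariance of $\bm{x}$ is positive definite. For some $\sigma>0$, the centered vector $\bm{\xi}=(\bm{x}-\bm{\mu}_{\bm{x}},\bm{y}-\bm{\mu}_{\bm{y}})$ satisfies $\E\exp(\bm{u}^\top\bm{\xi})\le\exp(\sigma^2\|\bm{u}\|_2^2/2)$ for all $\bm{u}\in\R^{d+K}$.
\end{assumption}

Write $\bm{M}=\E[\bm{x}\bm{x}^\top]$, $\hM=\bm{X}\bm{X}^\top/n$ and $\lambda=\lambda_{\min}(\bm{M})$. For fixed $\bPhi$, the population losses
\[
\cL(\bm{Z})=\E_{\mathcal{D}}\|\bm{y}-\bm{Z}\bm{x}\|_2^2,\qquad
\cL^{\bPhi}(\bm{W})=\E_{\mathcal{D}}\|\bPhi\bm{y}-\bm{W}\bm{x}\|_2^2
\]
are minimized at $\bm{Z}_*=\E[\bm{y}\bm{x}^\top]\bm{M}^{-1}$ and $\bm{W}_*=\bPhi\bm{Z}_*$. Expanding the square gives
\begin{align}\label{eq:excess}
\cL^{\bPhi}(\bm{W})-\cL^{\bPhi}(\bm{W}_*)=\|(\bm{W}-\bm{W}_*)\bm{M}^{1/2}\|_F^2 ,
\end{align}
and the uncompressed problem is the case $\bPhi=\bm{I}_K$. Finally, for $\tau\in(0,1)$, set
\[
\kappa=8(1+\sigma^2/\lambda),\qquad \rho=4\log(4\kappa),\qquad \ell=2d+\log(1/\tau),\qquad N_1=2^{10}\kappa\rho\ell .
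\]

\begin{theorem}\label{thm:gen}
Let Assumption~\ref{ass:dist} hold, and let $\tau\in(0,1/3)$ and $\epsilon>0$.

(Matrix Error). If $n\ge N_1$, then $\|\bm{M}^{1/2}\hM^{-1}\bm{M}^{1/2}\|_{\op}\le2$ with probability at least $1-\tau$. The same holds with $4$ in place of $2$ if $n$ is at least the threshold of~\cite{LCW},
\[
n_1=\max\Big\{\frac{64C^2\sigma^4}{9\lambda^2}\big(d+\log(2/\tau)\big),\
\frac{32^2\|\bm{\mu}_{\bm{x}}\|_2^2\sigma^2}{\lambda^2}\big(2\sqrt d+\sqrt{\log(1/\tau)}\big)^2\Big\}.
\]

(Uncompressed). Let $\omega=\sigma^2(\|\bm{Z}_*\|_F^2+K)+\|\bm{\mu}_{\bm{y}}-\bm{Z}_*\bm{\mu}_{\bm{x}}\|_2^2$. If $n\ge\max\{N_1,2^{11}\rho\,\omega\ell/\epsilon\}$, then $\cL(\hZ)\le\cL(\bm{Z}_*)+4\epsilon$ with probability at least $1-3\tau$.

(Compressed). Fix any $\bPhi$, and let $\widetilde\omega=\sigma^2(\|\bm{W}_*\|_F^2+\|\bPhi\|_F^2)+\|\bPhi\bm{\mu}_{\bm{y}}-\bm{W}_*\bm{\mu}_{\bm{x}}\|_2^2$. If $n\ge\max\{N_1,2^{11}\rho\,\widetilde\omega\ell/\epsilon\}$, then $\cL^{\bPhi}(\hW)\le\cL^{\bPhi}(\bm{W}_*)+4\epsilon$ with probability at least $1-3\tau$.
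\end{theorem}

See Appendix~\ref{app:gen} for the proof. For fixed $\sigma$, $\lambda$ and $\tau$, the last two parts give the rates announced in~\cite{LCW}. Section~\ref{sec:examples} explains why the thresholds have to differ from the ones printed there.

\begin{remark}\label{rem:transfer}
Comparing the two population losses needs only finite second moments. Condition on a sample with $\hM$ invertible, so that $\hW=\bPhi\hZ$, and let $\bPhi$ be as in Theorem~\ref{thm:train}. Then each of
\[
\cL^{\bPhi}(\hW)-\cL^{\bPhi}(\bm{W}_*)\le(1+\delta)\big(\cL(\hZ)-\cL(\bm{Z}_*)\big),
\qquad
\cL^{\bPhi}(\hW)\le(1+\delta)\,\cL(\hZ)
\]
holds with probability at least $1-\tau$. Indeed, these follow from inequality \eqref{eq:key} of Appendix~\ref{app:train}, with $\bm{R}=(\hZ-\bm{Z}_*)\bm{M}^{1/2}$ and $\bm{R}=(\E_{\mathcal{D}}[(\bm{y}-\hZ\bm{x})(\bm{y}-\hZ\bm{x})^\top])^{1/2}$ respectively.
\end{remark}

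The last result bounds the prediction error. As in the proof in~\cite{LCW}, true outputs are understood to be feasible, that is, $\bm{y}\in\mathcal{V}^K_s\cap\mathcal{F}$ almost surely.

\begin{theorem}\label{thm:pred}
Let $\delta,\tau\in(0,1)$, and let Assumption~\ref{ass:phi} hold with $m\ge Cs\delta^{-2}\log(K/\tau)$. With probability at least $1-\tau$, for every regressor $\hW$, the prediction \eqref{eq:prediction} at a fresh sample $(\bm{x},\bm{y})\sim\mathcal{D}$ satisfies
\[
\E_{\mathcal{D}}\|\hy-\bm{y}\|_2^2\le\frac{4}{1-\delta}\,\E_{\mathcal{D}}\|\bPhi\bm{y}-\hW\bm{x}\|_2^2 .
\]
\end{theorem}

See Appendix~\ref{app:pred} for the proof.

\section{Counterexamples}\label{sec:examples}

The uncompressed part of \cite[Theorem~3]{LCW} asserts that $\cL(\hZ)\le\cL(\bm{Z}_*)+4\epsilon$ with probability at least $1-3\tau$ whenever $n\ge\max\{n_1,B/\epsilon\}$, where
\[
B=4\max\Big\{(\|\bm{Z}_*\|_F^2+K)\big(d+2\sqrt{d\log(K/\tau)}+2\log(K/\tau)\big),\ d\,\|\bm{\mu}_{\bm{y}}-\bm{Z}_*\bm{\mu}_{\bm{x}}\|_2^2\Big\}.
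\]
Take $d=1$ and $\bm{y}=y_1\bm{e}_1$ with $\E[xy_1]=0$, so that $\bm{Z}_*=\bm{0}$. By \eqref{eq:excess}, the central limit theorem and the law of large numbers,
\[
n\big(\cL(\hZ)-\cL(\bm{Z}_*)\big)=n\,\E[x^2]\Big(\frac{\sum_i x^iy_1^i}{\sum_i(x^i)^2}\Big)^2
\]
converges in law to $\nu g^2$, where $\nu=\E[x^2y_1^2]/\E[x^2]$ and $g\sim\mathcal{N}(0,1)$. Choosing $\epsilon=B/n$ and letting $n\to\infty$, the assertion would imply
\begin{align}\label{eq:necessary}
\PP(\nu g^2>4B)\le3\tau .
\end{align}

\textbf{The factor $\log(1/\tau)$ on the mean term.} Let $x$ be a uniform sign and let $y_1=b$ be constant, so that $\sigma=\lambda=1$ and $\nu=b^2$. Fix $\tau=10^{-5}$. For large $b$ we have $B=4b^2$, and the left side of \eqref{eq:necessary} is $\PP(|g|>4)>6\cdot10^{-5}$, a contradiction. The Gaussian tail shows that the coefficient of $b^2$ must be at least of order $\log(1/\tau)$ as $\tau\to0$. The compressed assertion of~\cite{LCW} fails in the same way for every $\bPhi$ with $\bPhi\bm{e}_1\ne\bm{0}$, since its mean term and the excess risk are both multiplied by $\|\bPhi\bm{e}_1\|_2^2$.

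\textbf{The factor $\sigma^2$.} Let $x$ and $y_1$ be independent $\mathcal{N}(0,\sigma^2)$ variables. Then $\nu=\sigma^2$, while $B$ does not depend on $\sigma$. So \eqref{eq:necessary} fails for large $\sigma$.

\textbf{The factor $\rho$.} Let $(x,y_1)=\zeta\,(\varepsilon_1,\varepsilon_2\sqrt{\log(1/p)})$, where $\zeta$ is Bernoulli$(p)$, the $\varepsilon_i$ are uniform signs, and all three are independent. The projection $w$ of this vector on a unit vector is symmetric, and $w^2\le\zeta(1+\log(1/p))$. Hence $\E w^{2k}/k!\le\E e^{w^2}-1\le e$ for $k\ge1$. Since $(2k)!\ge2^k(k!)^2$,
\[
\E e^{\theta w}\le1+e\sum_{k\ge1}\frac{\theta^{2k}}{2^kk!}\le e^{3\theta^2/2}.
\]
Thus Assumption~\ref{ass:dist} holds with $\sigma^2=3$ and $\lambda=p$. Again $B$ does not depend on $p$, while $\nu=\log(1/p)$, which is of order $\rho$ as $p\to0$. So \eqref{eq:necessary} fails for small $p$.

\textbf{Discussion.} The examples correspond to three steps in \cite[Appendix~A.3]{LCW}. There, $\bm{1}^\top\bm{P}\bm{1}$ is replaced by $d$ for a random projection $\bm{P}$ of rank $d$; a factor $\sigma^2$ is dropped from a sum; and a noise bound from~\cite{HKZ} is applied to residuals that need not be subGaussian with the same constant conditionally on $\bm{x}$.

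\section{Conclusion and Future Directions}\label{sec:conc}

That Gaussian output compression preserves the loss, on the sample and in the population, follows from one application of Jensen's inequality to a likelihood ratio. Sparsity and restricted isometry are needed only for decoding. Two questions about Theorem~\ref{thm:gen} remain. We have not optimized its absolute constants, and our examples show that $\rho$ is needed on the term involving $\sigma^2$ but say nothing about its presence on the mean term.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:train}}\label{app:train}

\begin{proof}
Let $\bm{R}=\bm{Y}-\hZ\bm{X}$. Since $\bPhi\hZ$ is a candidate in \eqref{eq:compressed}, we have $\|\bPhi\bm{Y}-\hW\bm{X}\|_F\le\|\bPhi\bm{R}\|_F$. It therefore suffices to show, for any fixed matrix $\bm{R}$ with $K$ rows, that
\begin{align}\label{eq:key}
\PP\big(\|\bPhi\bm{R}\|_F^2>(1+\delta)\|\bm{R}\|_F^2\big)\le e^{-m\delta^2/8}.
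\end{align}
We may assume $\|\bm{R}\|_F=1$. Write the columns of $\bm{R}$ as $\sqrt{p_i}\,\bm{u}_i$, with unit vectors $\bm{u}_i$ and $\sum_ip_i=1$. Consider the convex increasing function
\[
f(a)=(1+\delta)^{-m/2}\exp\Big(\frac{m\delta a}{2(1+\delta)}\Big).
\]
Each $\bPhi\bm{u}_i$ has law $\mathcal{N}(\bm{0},\bm{I}_m/m)$. Multiplying this density at $\bm{w}$ by $f(\|\bm{w}\|_2^2)$ gives the density of $\mathcal{N}(\bm{0},(1+\delta)\bm{I}_m/m)$, so $\E f(\|\bPhi\bm{u}_i\|_2^2)=1$. By Jensen's inequality,
\[
\E f\big(\|\bPhi\bm{R}\|_F^2\big)=\E f\Big(\sum_ip_i\|\bPhi\bm{u}_i\|_2^2\Big)\le\sum_ip_i\,\E f\big(\|\bPhi\bm{u}_i\|_2^2\big)=1 .
\]
By Markov's inequality, the probability in \eqref{eq:key} is at most $1/f(1+\delta)=e^{-m(\delta-\log(1+\delta))/2}$. Finally, $\delta-\log(1+\delta)=\int_0^\delta\frac{a}{1+a}\,da\ge\delta^2/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pgd}}\label{app:pgd}

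\begin{proof}
Work on the event of Lemma~\ref{lem:rip}. Let $\bm{w}$ be the argument of $\Pi$ in \eqref{eq:pgd}. Let $J$ be a nonempty set of at most $3s$ indices containing the supports of $\hy$, $\bm{v}^{(t)}$ and $\bm{v}^{(t+1)}$. The point $\bm{v}^{(t+1)}$ is at least as close to $\bm{w}$ as $\hy$ is, and both vanish outside $J$. Hence $\|(\bm{v}^{(t+1)}-\bm{w})_J\|_2\le\|(\hy-\bm{w})_J\|_2$, and the triangle inequality gives
\begin{align*}
\|\bm{v}^{(t+1)}-\hy\|_2\le2\|(\bm{w}-\hy)_J\|_2
&=2\big\|(\bm{I}-\eta\bPhi_J^\top\bPhi_J)(\bm{v}^{(t)}-\hy)_J-\eta\bPhi_J^\top(\bPhi\hy-\hW\bm{x})\big\|_2\\
&\le c_1\|\bm{v}^{(t)}-\hy\|_2+c_2\|\bPhi\hy-\hW\bm{x}\|_2 .
\end{align*}
The last step uses $\|\bm{I}-\eta\bPhi_J^\top\bPhi_J\|_{\op}\le1-\eta+\eta\delta$ and $\|\bPhi_J\|_{\op}\le\sqrt{1+\delta}$. Iterate and sum the geometric series.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

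\begin{proof}
We treat an arbitrary fixed $\bPhi$, which includes the uncompressed case $\bPhi=\bm{I}_K$. Put $\bm{z}=\bm{M}^{-1/2}\bm{x}$ and $\bm{r}=\bPhi\bm{y}-\bm{W}_*\bm{x}$, so that $\E[\bm{z}\bm{z}^\top]=\bm{I}$ and $\E[\bm{r}\bm{z}^\top]=\bm{0}$. Let
\[
\bm{H}=\frac1n\sum_{i=1}^n\bm{z}^i(\bm{z}^i)^\top,\qquad
\bm{S}=\frac1n\sum_{i=1}^n\bm{r}^i(\bm{z}^i)^\top,\qquad
\gamma=16\sqrt{\rho\ell/n}.
\]
When $\bm{H}$ is invertible, $\bm{H}^{-1}=\bm{M}^{1/2}\hM^{-1}\bm{M}^{1/2}$, and the normal equations give $(\hW-\bm{W}_*)\bm{M}^{1/2}=\bm{S}\bm{H}^{-1}$. Assume $n\ge N_1$ in the first two steps.

\textbf{Step-1.} \emph{The matrix error.} For a unit vector $\bm{u}$, the variable $\bm{u}^\top\bm{z}$ has mean in $[-1,1]$, and its centered part has variance proxy at most $\sigma^2/\lambda$. Lemma~\ref{lem:psi} gives $\|\bm{u}^\top\bm{z}\|_\psi^2\le\kappa$. By Lemma~\ref{lem:product} with $(\bm{a},\bm{b})=(\bm{z},\bm{z}/\sqrt\kappa)$, with probability at least $1-\tau$ we have $\|\bm{H}-\bm{I}\|_{\op}\le\sqrt\kappa\,\gamma\le1/2$. Then $\|\bm{H}^{-1}\|_{\op}\le2$.

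\textbf{Step-2.} \emph{The excess risk.} Lemma~\ref{lem:psi} gives $\|r_j\|_\psi^2\le8\omega_j$, where
\[
\omega_j=\sigma^2\big(\|[\bm{W}_*]_{j,:}\|_2^2+\|\bPhi_{j,:}\|_2^2\big)+(\E r_j)^2,\qquad \sum_j\omega_j=\widetilde\omega .
\]
Rows with $\omega_j=0$ vanish in $\bm{S}$ and are discarded; if none remain, then $\bm{S}=\bm{0}$ and we are done. The function $\varphi(w)=\cosh\big(4\ell\sqrt{w/8}/\gamma\big)$ is a power series in $w$ with nonnegative coefficients, so it is convex and increasing on $[0,\infty)$. Jensen's inequality, followed by Lemma~\ref{lem:product} with $(\bm{a},\bm{b})=(\bm{z},r_j/\sqrt{8\omega_j})$, yields
\[
\E\,\varphi\Big(\frac{\|\bm{S}\|_F^2}{\widetilde\omega}\Big)\le\sum_j\frac{\omega_j}{\widetilde\omega}\,\E\,\varphi\Big(\frac{\|\bm{S}_{j,:}\|_2^2}{\omega_j}\Big)\le e^{3\ell}.
\]
Hence $\PP(\|\bm{S}\|_F^2>8\gamma^2\widetilde\omega)\le e^{3\ell}/\cosh(4\ell)\le2\tau$. Together with Step-1 and \eqref{eq:excess}, this shows that with probability at least $1-3\tau$,
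\[
\cL^{\bPhi}(\hW)-\cL^{\bPhi}(\bm{W}_*)=\|\bm{S}\bm{H}^{-1}\|_F^2\le32\gamma^2\widetilde\omega=2^{13}\rho\,\widetilde\omega\ell/n .
\]
This is at most $4\epsilon$ for the stated $n$.

\textbf{Step-3.} \emph{The threshold $n_1$.} If $\sigma^2\ge\lambda/16$, then $\kappa\rho\le16\kappa^2\le16\,(136\,\sigma^2/\lambda)^2$. So $n_1\ge N_1$ for large $C$, and Step-1 applies.

Suppose instead that $\sigma^2<\lambda/16$. By Assumption~\ref{ass:dist}, $\bm{u}^\top\bm{x}$ has variance at most $\sigma^2$ for every unit vector $\bm{u}$. A unit vector orthogonal to $\bm{\mu}_{\bm{x}}$ would then give $\lambda\le\sigma^2$, so $d=1$, and $\mu_x^2\ge15\lambda/16$. The sample mean $\bar x$ satisfies $\hM\ge\bar x^2\ge\lambda/4$ unless $\operatorname{sign}(\mu_x)(\mu_x-\bar x)>\sqrt\lambda/4$. By Chernoff's bound, this has probability at most $\exp(-n\lambda/(32\sigma^2))$. That is at most $\tau$, because $n_1\ge960\,\sigma^2\log(1/\tau)/\lambda$.
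\end{proof}

\subsection{Proof of Theorem~\ref{thm:pred}}\label{app:pred}

\begin{proof}
The vector $\hy-\bm{y}$ is $2s$-sparse, and $\bm{y}$ is a candidate in \eqref{eq:prediction}. On the event of Lemma~\ref{lem:rip},
\[
\sqrt{1-\delta}\,\|\hy-\bm{y}\|_2\le\|\bPhi\hy-\hW\bm{x}\|_2+\|\bPhi\bm{y}-\hW\bm{x}\|_2\le2\|\bPhi\bm{y}-\hW\bm{x}\|_2 .
\]
Square and average over $\mathcal{D}$.
\end{proof}

\subsection{Technical Lemmas}

None of the following is used for Theorem~\ref{thm:train}.

\subsubsection{Lemmas for the Proof of Theorem~\ref{thm:gen}}

The first lemma is standard.

\begin{lemma}\label{lem:psi}
Suppose $\xi$ has variance proxy $v>0$, that is, $\E e^{\theta\xi}\le e^{v\theta^2/2}$ for all real $\theta$. Then $\|c+\xi\|_\psi^2\le8(c^2+v)$ for every constant $c$.
\end{lemma}

\begin{proof}
With an independent $g\sim\mathcal{N}(0,1)$, we have $\E e^{\xi^2/(4v)}=\E e^{g\xi/\sqrt{2v}}\le\E e^{g^2/4}=\sqrt2$. So $\|\xi\|_\psi\le2\sqrt v$. Also $\|c\|_\psi\le2|c|$, and the triangle inequality gives the claim.
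\end{proof}

\begin{lemma}\label{lem:product}
Let $\kappa\ge1$ and $\rho=4\log(4\kappa)$. Let $(\bm{a}^i,\bm{b}^i)_{i=1}^n$ be independent copies of $(\bm{a},\bm{b})\in\R^p\times\R^q$, where $\E[\bm{a}\bm{a}^\top]=\bm{I}$, $\|\bm{u}^\top\bm{a}\|_\psi^2\le\kappa$ and $\|\bm{v}^\top\bm{b}\|_\psi\le1$ for all unit vectors $\bm{u},\bm{v}$. Suppose $\ell\ge p+q$ and $n\ge\kappa\rho\ell$, and put
\[
\bm{\Delta}=\frac1n\sum_{i=1}^n\bm{a}^i(\bm{b}^i)^\top-\E[\bm{a}\bm{b}^\top],\qquad\gamma=16\sqrt{\rho\ell/n}.
\]
Then $\E\exp(4\ell\|\bm{\Delta}\|_{\op}/\gamma)\le e^{3\ell}$. In particular, $\PP(\|\bm{\Delta}\|_{\op}>\gamma)\le e^{-\ell}$.
\end{lemma}

\begin{proof}
Fix unit vectors $\bm{u},\bm{v}$, and put $\alpha=\bm{u}^\top\bm{a}$, $\beta=\bm{v}^\top\bm{b}$ and $h=(\alpha^2/\kappa+\beta^2)/2$. By convexity, $\E e^h\le2$. The AM--GM inequality and $2w\le e^w$ give
\[
|\alpha\beta|\le\sqrt\kappa\,h,\qquad \alpha^2\le2\kappa h\le2\kappa e^{h/2},\qquad \beta^2\le2h\le\rho e^{h/\rho}.
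\]
Let $|t|\le1/(\rho\sqrt\kappa)$. Since $\rho\ge4$, Jensen's inequality for the probability measure $\alpha^2\,d\PP$ yields
\[
\E\big[\alpha^2\beta^2e^{|t\alpha\beta|}\big]\le\rho\,\E\big[\alpha^2e^{2h/\rho}\big]\le\rho\,\big(\E[\alpha^2e^{h/2}]\big)^{4/\rho}\le\rho\,(4\kappa)^{4/\rho}=e\rho .
\]
From $e^w\le1+w+w^2e^{|w|}/2$ we get $\E e^{t\alpha\beta}\le\exp(t\,\E[\alpha\beta]+2\rho t^2)$. By independence,
\begin{align}\label{eq:mgf}
\E\exp(tn\,\bm{u}^\top\bm{\Delta}\bm{v})\le e^{2n\rho t^2}.
\end{align}
Absorbing norms into $t$ extends \eqref{eq:mgf} to all $\bm{u},\bm{v}$ in the unit balls.

Now take $t=\sqrt{\ell/(n\rho)}$, which is allowed because $n\ge\kappa\rho\ell$. Draw $\bm{u},\bm{v}$ uniformly from the unit balls, independently of each other and of the sample. Given $\bm{\Delta}$, choose unit vectors with $\bm{u}_*^\top\bm{\Delta}\bm{v}_*=\|\bm{\Delta}\|_{\op}$. With probability $2^{-p-q}$, the points $\bm{u}$ and $\bm{v}$ lie in the balls of radius $1/2$ centered at $\bm{u}_*/2$ and $\bm{v}_*/2$. Conditionally on this event, $\bm{u}^\top\bm{\Delta}\bm{v}$ has mean $\|\bm{\Delta}\|_{\op}/4$. Jensen's inequality therefore gives
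\[
\exp\big(tn\|\bm{\Delta}\|_{\op}/4\big)\le2^{p+q}\,\E_{\bm{u},\bm{v}}\exp(tn\,\bm{u}^\top\bm{\Delta}\bm{v}).
\]
By \eqref{eq:mgf}, the right side has expectation at most $2^{p+q}e^{2\ell}\le e^{3\ell}$. Since $tn/4=4\ell/\gamma$, this is the first claim. The second follows by Markov's inequality.
\end{proof}

\subsubsection{Lemma for the Proofs of Theorems~\ref{thm:pgd} and~\ref{thm:pred}}

\begin{lemma}\label{lem:rip}
Let $\delta,\tau\in(0,1)$, and let Assumption~\ref{ass:phi} hold with $m\ge Cs\delta^{-2}\log(K/\tau)$. With probability at least $1-\tau$, we have $\|\bPhi_J^\top\bPhi_J-\bm{I}\|_{\op}\le\delta$ for every nonempty $J\subseteq[K]$ with $|J|\le3s$.
\end{lemma}

\begin{proof}
The rows of $\sqrt m\,\bPhi_J$ are independent copies of a standard Gaussian vector $\bm{g}$. By Lemma~\ref{lem:psi}, we may use Lemma~\ref{lem:product} with $(\bm{a},\bm{b})=(\bm{g},\bm{g}/\sqrt8)$, $\kappa=8$, $n=m$ and $\ell=6s+3s\log K+\log(1/\tau)$. For large $C$ we have $m\ge2^{11}\rho\ell/\delta^2$, so that $m\ge\kappa\rho\ell$ and $\sqrt8\,\gamma\le\delta$. The bound thus fails for a given $J$ with probability at most $e^{-\ell}\le\tau K^{-3s}$, and there are at most $K^{3s}$ sets $J$.
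\end{proof}

\end{document}
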